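# Orthogonal Lifts of Nonlinear Networks: Filtered Dissipativity or Polynomial Gain Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vidyasagar's Network Dissipativity Theorem (VNDT) proves stability of a network from quadratic supply rates of its subsystems, but it is only a sufficient condition. We determine exactly what it certifies. The subsystems are Lipschitz, control affine and without feedthrough. They operate on robustly invariant sets, which are compact unless the input matrix is constant. An orthogonal lift takes $N$ copies of a network and mixes the ports of identical subsystems by constant orthogonal matrices. We prove that VNDT succeeds, after every port is passed through a finite chain of first-order lags, if and only if the lifts have a common gain bound. We then prove a gap for $\mathcal C^2$ subsystems with stabilizable linearizations whose states and inputs range over compact neighborhoods of the origin. Either such supply rates exist, or the worst gain of the $N$-fold lifts grows at least like $N^{1/9}$. No exponent above $1/2$ is possible. When the lifts have a common gain bound and the unforced subsystems are exponentially stable, filtered supply rates also give their exact worst-case $\mathcal L_2$ gain.

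## 1 Introduction

Compositional analysis replaces each subsystem of a network by a quadratic, or QSR, supply rate. VNDT then reduces stability to one matrix inequality [12,18]. Strong and Bridgeman [17] address the first step for nonlinear, control affine systems. Their convex program searches for a local QSR characterization together with a continuous piecewise affine (CPA) storage function. This raises a question that no improvement of the program can answer. Suppose that every valid quadratic characterization of every subsystem were available. Which networks could then be certified, and what goes wrong in the others?

Much is known for linear subsystems. Static supply rates exist exactly when the network has a separable quadratic storage function [11], and in acyclic networks they can be assigned to individual links [5]. Networks of identical agents can be tested one coupling eigenvalue at a time [4], and there are size-independent criteria that cannot be relaxed [13]. Supply rates on filtered signals, or integral quadratic constraints, give sharper tests that also apply to nonlinear subsystems [1,9].

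The exactness results for such tests that we know of keep one side of the loop linear. They include the losslessness of scalings against time-varying uncertainty [10,15] and the converse passivity and small-gain theorems of [7], which names networks as a direction for future work. Closest to this paper are two lifting theorems. The structured singular value equals its convex upper bound once the matrix is replaced by many copies of itself [2]. The O'Shea–Zames–Falb test becomes exact once the linear plant is replicated in the same way [6].

Here the replicated objects are given nonlinear systems, and the only freedom is a constant coupling matrix. Trajectories cannot be added, scaled or separated by frequency, so different arguments are needed.

### Contributions

This paper proves a converse of VNDT and makes it quantitative. Section 3 develops error bounds for rotating port signals and a separation theorem that needs no convexity of the subsystem behavior. Section 4 shows, under Assumption 1, that filtered supply rates exist exactly when the orthogonal lifts are uniformly stable (Theorem 9). With the further hypotheses stated there, it gives the exact worst-case gain and identifies static supply rates with stability under switching lifts. It also gives exact spectral and small-gain criteria for identical nonlinear agents.

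Section 5 shows, under Assumptions 1 and 13, that the absence of supply rates is visible in lifts of polynomial size (Theorem 14). In particular, the gain of the lifts cannot grow logarithmically. The examples in Section 6 show that lifts, filters and regularity at the origin are all needed.

Replication as a route to exactness comes from [2,6]. We also use the Powers–Størmer inequality [16] and a variant of Maurey's sampling argument [14]. Averaging an inequality over sliding windows is analogous to Knabe's finite-size criterion for spectral gaps [8].

### Notation

The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For signals, $\|v\|_\tau^2=\int_0^\tau|v|^2dt$, taken to be zero for $\tau\le0$, and $\|v\|$ is the $\mathcal L_2$ norm on $[0,\infty)$.

Divide $[0,T]$ into $M$ cells of length $\Delta=T/M$. Then $Pv$ is the step function of cell averages of $v$, and $\Pi v$ is the list of these averages multiplied by $\sqrt\Delta$. Thus $|\Pi v|=\|Pv\|_T\le\|v\|_T$. For absolutely continuous $v$, $\|v-Pv\|_T\le\Delta\|\dot v\|_T$.

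## 2 Problem Statement and Background

Consider $r$ types of subsystem,

$$\dot x=F_k(x,u)=f_k(x)+G_k(x)u,\qquad y=h_k(x),\qquad k=1,\dots,r, \tag{1}$$

with $u\in\mathbb R^{m_k}$, $y\in\mathbb R^{p_k}$, $f_k(0)=0$ and $h_k(0)=0$. The port signal is $z=(y,u)$.

**Assumption 1.** The state set $\Omega_k$ is closed, the input set $U_k$ is closed and convex, and both contain the origin. The maps $f_k,G_k,h_k$ are Lipschitz on $\Omega_k$. Every $x(0)\in\Omega_k$ and every $U_k$-valued $u\in\mathcal L_{2e}$ give a solution that stays in $\Omega_k$. Either $\Omega_k$ and $U_k$ are compact, or $G_k$ is constant.

These solutions are called *admissible*. Under Assumption 1 there is a constant $L$ such that

$$|F_k(x,u)-F_k(x',u')|\le L(|x-x'|+|u-u'|),\qquad |h_k(x)-h_k(x')|\le L|x-x'|,$$

and such that $G_k(x(t))$ and its time derivative have norm at most $L$ along admissible trajectories. Differentiating $|x|^2$ gives

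$$|x(\tau)|^2\le|x(0)|^2+3L(\|x\|_\tau^2+\|u\|_\tau^2). \tag{2}$$

### 2.1 Networks and their lifts

A network is a finite list of nodes $i$, each with a type $k(i)$, whose stacked signals satisfy

$$u=Hy+d.$$

We identify the network with $H$. Any choice of admissible trajectories at the nodes is an admissible trajectory of the network, with disturbance $d=u-Hy$.

Fix a family $\mathcal H$ of networks in which every type occurs and $\|H\|\le\rho$ for some $\rho>0$. The family may consist of a single network.

**Definition 2.** A *rotation* is a choice, for each type $k$, of an orthogonal matrix $O_k$ indexed by the nodes of that type. It replaces $z^i$ by $\sum_j(O_k)_{ij}z^j$. It replaces $H$ by $O_uHO_y^\top$, where $O_u$ and $O_y$ are the induced maps on inputs and outputs. An *$N$-lift* is a rotation of a disjoint union of $N$ members of $\mathcal H$, with repetition allowed. A *lift* is an $N$-lift for some $N$.

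For one network of distinct subsystems, an $N$-lift replaces each block $H_{kl}$ by $(O_kO_l^\top)\otimes H_{kl}$. Lifts have norm at most $\rho$, and they are closed under disjoint unions and rotations. For linear subsystems without constraints, a rotation is only a change of coordinates. For nonlinear subsystems, it changes the dynamics.

**Definition 3.** The gain $\gamma_N\in[0,\infty]$ is the least $\gamma$ such that

$$\|x\|_\tau^2\le\gamma^2\big(|x(0)|^2+\|d\|_\tau^2\big) \tag{3}$$

for every $N$-lift, every admissible trajectory and every $\tau\ge0$.

The sequence $\gamma_N$ is nondecreasing, because a lift can be padded with *idle* members, on which all signals vanish.

An *array* of length $M$ is a list $\zeta=(\eta_a,\upsilon_a)_{a=1}^M$ of network output and input vectors. Its residual is

$$D_H\zeta=(\upsilon_a-H\eta_a)_{a=1}^M,\qquad |D_H\zeta|^2\le(1+\rho^2)|\zeta|^2.$$

Let $\zeta^i$ be the part of $\zeta$ at node $i$. Let $Z_k$ be the matrix whose columns are the $\zeta^i$ of type $k$. Rotating $H$ and $\zeta$ together replaces $Z_k$ by $Z_kO_k^\top$. It preserves both $|D_H\zeta|$ and the Gram matrices $Z_kZ_k^\top$.

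### 2.2 Filtered dissipativity

Let $\psi(s)=(1,(s+1)^{-1},\dots,(s+1)^{-\ell})^\top$. Let $\Psi$ apply $\psi$, starting from rest, to every component of a signal. For a network trajectory, $\Psi z(t)$ is an array of length $\ell+1$ with residual $\Psi d(t)$.

**Definition 4.** A *certificate of order $\ell$* consists of supply rates

$$w_k(\eta,\upsilon)=\eta^\top Q_k\eta+2\eta^\top S_k\upsilon+\upsilon^\top R_k\upsilon$$

with two properties. First, there are $\varepsilon,c>0$ such that every admissible trajectory of type $k$ satisfies

$$\int_0^\tau w_k(\Psi z)\,dt\ge\varepsilon\|x\|_\tau^2-c|x(0)|^2\qquad\text{for all }\tau\ge0. \tag{4}$$

Second, for every $H\in\mathcal H$,

$$\sum_i w_{k(i)}(\zeta^i)\le0\qquad\text{whenever }D_H\zeta=0. \tag{5}$$

For $\ell=0$, (4) is a strict form of the local QSR dissipativity studied in [17]. Condition (5) is the inequality of VNDT,

$$Q+S\hat H+\hat H^\top S^\top+\hat H^\top R\hat H\preceq0,$$

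where $Q,S,R$ are block diagonal and $\hat H_{ij}=I_{\ell+1}\otimes H_{ij}$. The sum in (5) depends only on the Gram matrices. Hence (5) passes from $\mathcal H$ to all of its lifts. We will show that this invariance accounts for all the conservatism of filtered supply rates.

## 3 Error bounds for rotations

### 3.1 Gram matrix bounds

Arrays with nearby Gram matrices are close after a rotation. The first lemma is a form of the Powers–Størmer inequality [16].

**Lemma 5.** *Let $Z,\tilde Z\in\mathbb R^{s\times n}$ with $n\ge s$. There is an orthogonal $O$ with*

$$\|Z-\tilde ZO\|_F^2\le\|ZZ^\top-\tilde Z\tilde Z^\top\|_*.$$

**PROOF.** Write $Z=AV$ and $\tilde Z=B\tilde V$, where $A,B\succeq0$ and $V,\tilde V$ have orthonormal rows. Choose $O$ with $\tilde VO=V$, so that $\|Z-\tilde ZO\|_F=\|A-B\|_F$. Let $e_j$ be an orthonormal eigenbasis of $A-B$, with eigenvalues $\lambda_j$. Then

$$|e_j^\top(A^2-B^2)e_j|=|\lambda_j|\,e_j^\top(A+B)e_j\ge\lambda_j^2.$$

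The sum of the left sides is at most $\|A^2-B^2\|_*$. ∎

The second lemma bounds the error of random sampling, independently of the number of samples.

**Lemma 6.** *Let $Y_1,\dots,Y_n$ be independent, identically distributed matrices with $s$ rows, taking finitely many values, with $\|Y_j\|_F^2\le b$. Put $\Gamma=n\,\mathbb E\,Y_1Y_1^\top$. Let $Z=[Y_1\ \cdots\ Y_n\ 0]$ be padded with zero columns in any way that gives at least $s$ columns. There is a random matrix $Z^*$ of the same size with*

$$Z^*Z^{*\top}=\Gamma,\qquad \mathbb E\|Z-Z^*\|_F^2\le sb.$$

**PROOF.** All columns lie in the range of $\Gamma$. Restricting to that range, assume that $\Gamma$ is invertible. Put $\Xi=\Gamma^{-1/2}ZZ^\top\Gamma^{-1/2}$, so $\mathbb E\,\Xi=I$. Write $\Gamma^{-1/2}Z=\Xi^{1/2}V$, where $V$ has orthonormal rows, and take $Z^*=\Gamma^{1/2}V$. Since $(\sqrt t-1)^2\le(t-1)^2$ for $t\ge0$,

$$\|Z-Z^*\|_F^2=\operatorname{tr}\big(\Gamma(\Xi^{1/2}-I)^2\big)\le\|\Gamma^{1/2}(\Xi-I)\|_F^2.$$

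The last matrix is the centered sum of the independent matrices $Y_jY_j^\top\Gamma^{-1/2}$. Its mean square is therefore at most

$$n\,\mathbb E\|Y_1Y_1^\top\Gamma^{-1/2}\|_F^2\le nb\,\mathbb E\|\Gamma^{-1/2}Y_1\|_F^2\le sb.\qquad∎$$

### 3.2 Lossless separation

**Theorem 7.** *Fix $M$ and $0<g_1<g_2$, and put $\kappa=(1+\rho^2)/(g_1^{-2}-g_2^{-2})$. For each $k$, let $\mathcal A_k\subset\mathbb R^{M(p_k+m_k)}\times\mathbb R$ be any set containing $(0,0)$. Suppose that*

$$\sum_iJ^i\le g_1^2|D_H\zeta|^2 \tag{6}$$

*for every lift $H$ and all choices $(\zeta^i,J^i)\in\mathcal A_{k(i)}$. Then there are quadratic forms $q_k$, with matrices of norm at most $\kappa$, such that*

$$J\le q_k(\xi)\ \text{ for all }(\xi,J)\in\mathcal A_k,\qquad \sum_iq_{k(i)}(\zeta^i)\le g_2^2|D_H\zeta|^2, \tag{7}$$

*the latter for every lift and every array.*

The sets $\mathcal A_k$ need not be convex, because a convex combination can be realized by placing its terms at different nodes.

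**PROOF.** The tuples of symmetric matrices of norm at most $\kappa$ form a compact convex set. Each requirement in (7) says that an affine function on this set is nonnegative.

Suppose they cannot all be met. By compactness, finitely many cannot be met. By the minimax theorem, some convex combination of these affine functions has a negative maximum. The weights can be taken rational by continuity, and then integer by scaling.

Repeat each requirement according to its weight. Those of the first kind give pairs $(\zeta^i,J^i)$, with matrices $Z_k$. Those of the second kind combine, by disjoint union, into one lift $\tilde H$ and one array $\tilde\zeta$, with matrices $\tilde Z_k$. Duality of the spectral and nuclear norms expresses the negative maximum as

$$\kappa\sum_k\|Z_kZ_k^\top-\tilde Z_k\tilde Z_k^\top\|_*+g_2^2|D_{\tilde H}\tilde\zeta|^2<\sum_iJ^i. \tag{8}$$

Add idle members to $\tilde H$ and zero pairs to the first list, so that $Z_k$ and $\tilde Z_k$ have the same size and at least as many columns as rows. This does not change (8).

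Let $e^2$ be the sum of the nuclear norms. By Lemma 5, some rotation brings $\tilde\zeta$ within distance $e$ of $\zeta$. For the rotated lift $H$, (6) and the Cauchy–Schwarz inequality give

$$\sum_iJ^i\le g_1^2\Big(|D_{\tilde H}\tilde\zeta|+\sqrt{1+\rho^2}\,e\Big)^2\le g_2^2|D_{\tilde H}\tilde\zeta|^2+\kappa e^2.$$

This contradicts (8). ∎

## 4 Converse dissipativity analysis

### 4.1 Supply rate construction

The next theorem turns a network inequality on one finite horizon into time-invariant supply rates that are valid on all horizons.

**Theorem 8.** *Let Assumption 1 hold. Fix $T>0$, $\alpha,\beta,c\ge0$, $\theta\in\mathbb R$ and $0<\gamma<\gamma'$. Suppose that every admissible trajectory of every lift satisfies*

$$J:=\alpha\|y\|_T^2+\beta\|x\|_T^2-c|x(0)|^2+\theta|x(T)|^2\le\gamma^2\|d\|_T^2. \tag{9}$$

*For each $\nu>0$ there are an order $\ell$, quadratic forms $w_k$, a matrix $E$ and a constant $c'$ with the following properties. For all lifts and arrays,*

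$$\sum_iw_{k(i)}(\zeta^i)\le|(E\otimes I)D_H\zeta|^2,\qquad \sup_\omega|E\psi(\mathrm j\omega)|\le\gamma'. \tag{10}$$

*For all admissible trajectories of type $k$ and all $\tau\ge0$,*

$$\int_0^\tau w_k(\Psi z)\,dt\ge\alpha\|y\|_{\tau-T}^2+\Big(\beta-\frac cT\Big)\|x\|_{\tau-T}^2+\Big(\frac\theta T-\nu\Big)\|x\|_\tau^2-c'|x(0)|^2. \tag{11}$$

**PROOF.** Fix $\gamma<g_1<g_2<\gamma'$ and a small $\mu>0$. Constants denoted by $C$ may depend on $T$, but not on $M$ or on the lift.

*Step 1: one window.* The functional $J$ is a sum of node functionals $J^i$. Given admissible node trajectories, put $e_i=|x^i(0)|^2+\|u^i\|_T^2$. Drive each node from the same initial state by $Pu^i$, which is admissible because the input sets are convex. Call the resulting outputs $y'$.

By Lemma 15 in Appendix A, this changes $J^i$ by at most $C\sqrt\Delta\,e_i$. Moreover,

$$\|Pu-Hy'\|_T\le|D_H\Pi z|+C\Big(\Delta\sum_ie_i\Big)^{1/2}.$$

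Apply (9) to the new trajectories. For all sufficiently large $M$, it gives

$$\sum_i(J^i-\mu e_i)\le g_1^2|D_H\Pi z|^2.$$

Apply Theorem 7 to the sets of pairs $(\Pi z,J-\mu e)$ generated by single admissible trajectories. It gives forms $q_k$ that satisfy (7) and

$$q_k(\Pi z)\ge J-\mu\big(|x(0)|^2+\|u\|_T^2\big). \tag{12}$$

Their norms are at most $\kappa$, which does not depend on $M$.

*Step 2: sliding the window.* Take an admissible trajectory of type $k$ and extend its signals by zero to $t<0$. Let $z_t$ and $u_t$ be the signals on $[t-T,t]$, shifted to $[0,T]$. Let $J_t$ be the value of $J$ on this window. For $t\ge T$, (12) applies directly.

For $0\le t<T$, apply (12) to the trajectory $x^0$ with the same input and $x^0(0)=0$. Its extension by zero is admissible. By Grönwall's inequality, $|x-x^0|\le C|x(0)|$ and $|x^0|\le C\|u_t\|_T$ on $[0,t]$. Replacing $x^0$ by $x$ therefore changes $q_k(\Pi z_t)-J_t$ by at most

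$$C|x(0)|\big(|x(0)|+\|u_t\|_T\big)\le\mu\|u_t\|_T^2+c'|x(0)|^2,$$

where $c'$ depends on $\mu$ but not on $M$. Hence, for all $t\ge0$,

$$q_k(\Pi z_t)\ge J_t-\mu|x(t-T)|^2-2\mu\|u_t\|_T^2-c'|x(0)|^2\mathbf 1_{t<T}.$$

Integrate over $t\in[0,\tau]$. Every instant is covered by a set of windows of measure at most $T$, with equality for instants in $[0,\tau-T]$. Thus

$$\begin{aligned}\frac1T\int_0^\tau q_k(\Pi z_t)\,dt\ge{}&\alpha\|y\|_{\tau-T}^2+\Big(\beta-\frac cT\Big)\|x\|_{\tau-T}^2+\frac{\theta-\mu}T\|x\|_\tau^2\\&-2\mu\|u\|_\tau^2-c'|x(0)|^2.\end{aligned} \tag{13}$$

*Step 3: a finite filter.* Fix $M$. Entry $a$ of $\Pi z_t$ is $(\varphi_a*z)(t)$, where $\varphi_a$ is a box kernel of $\mathcal L_1$ norm $\sqrt\Delta$.

The functions $t^je^{-t}$, $j\ge0$, span a dense subspace of $\mathcal L_1[0,\infty)$. Indeed, if a bounded function annihilates them, its Laplace transform vanishes to all orders at $1$, so the function is zero. For any $\sigma>0$ and large $\ell$, we can therefore choose a matrix $E_0$ with the following property. The impulse responses of the $M$ entries of $E_0\psi$ have $\mathcal L_1$ norm at most $\sqrt\Delta$ and lie within $\sigma\sqrt\Delta$ of the $\varphi_a$.

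It follows that $|E_0\psi(\mathrm j\omega)|^2\le T$. By Young's convolution inequality, replacing $\Pi z_t$ by $(E_0\otimes I)\Psi z(t)$ changes the left side of (13) by at most $2\kappa\sigma\|z\|_\tau^2$. Take $2\kappa\sigma\le\mu$, and define

$$w_k(\zeta)=\frac1Tq_k\big((E_0\otimes I)\zeta\big)+3\mu\big(|\upsilon_0|^2-2\rho^2|\eta_0|^2\big),$$

where $(\eta_0,\upsilon_0)$ is the unfiltered entry.

The added term cancels every error involving $\|u\|_\tau^2$. The remaining error is at most $\mu(T^{-1}+L^2+6\rho^2L^2)\|x\|_\tau^2$. This gives (11) for small $\mu$.

On a lift, $|\upsilon_0|^2-2\rho^2|\eta_0|^2\le2|\upsilon_0-H\eta_0|^2$. Let $E$ consist of $g_2T^{-1/2}E_0$ and the additional row $(\sqrt{6\mu},0,\dots,0)$. Then (7) gives (10), provided $g_2^2+6\mu\le\gamma'^2$. ∎

### 4.2 Stability and gain

**Theorem 9.** *Under Assumption 1, the following are equivalent.*

1. *The family $\mathcal H$ has a certificate of some finite order.*
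2. *$\sup_N\gamma_N<\infty$.*
3. *There are $T>c_0\ge0$ and $g>0$ such that every admissible trajectory of every lift satisfies $\|x\|_T^2\le c_0|x(0)|^2+g^2\|d\|_T^2$.*

**PROOF.** That 1 implies 2 is the usual argument for VNDT. Since (5) holds on lifts,

$$\sum_iw_{k(i)}(\Psi z^i)\le C|\Psi d|\big(|\Psi y|+|\Psi d|\big),$$

where $C$ depends only on $\rho$ and the forms $w_k$. Sum (4) over the nodes and use $\|\Psi v\|_\tau^2\le(\ell+1)\|v\|_\tau^2$. This gives

$$\varepsilon\|x\|_\tau^2\le c|x(0)|^2+C'\|d\|_\tau\big(\|x\|_\tau+\|d\|_\tau\big).$$

Inequality (3) follows with a constant independent of $N$.

Statement 2 implies 3 by taking $T>\sup_N\gamma_N^2$.

Assume 3. By (2) and $|u|\le\rho L|x|+|d|$, all lifts satisfy $|x(T)|^2\le c_1(|x(0)|^2+\|d\|_T^2)$ with a common $c_1$. Choose $\theta>0$ with $c:=c_0+\theta c_1\le T$. Then (9) holds with $\alpha=0$, $\beta=1$ and $\gamma^2=g^2+\theta c_1$. Apply Theorem 8 with $\nu=\theta/(2T)$. Inequality (11) gives (4), and (10) gives (5). ∎

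Disturbances are not essential to this result. Suppose that all $\Omega_k$ and $U_k$ are whole spaces and that the undisturbed lifts satisfy $|x(t)|\le ae^{-bt}|x(0)|$ with common constants. Grönwall's inequality then gives statement 3 with $c_0=a^2/b$ and any $T>c_0$, so a certificate exists.

We turn to performance. A trajectory has *finite energy* if $x,u\in\mathcal L_2$. Let $\gamma_*$ be the infimum of those $\gamma$ for which, with one constant $c$,

$$\|y\|^2\le\gamma^2\|d\|^2+c|x(0)|^2 \tag{14}$$

holds for all admissible finite-energy trajectories of all lifts.

**Theorem 10.** *Let Assumption 1 hold, let $\sup_N\gamma_N<\infty$, and let each subsystem with $u=0$ be exponentially stable on $\Omega_k$. Then $\gamma_*$ is the infimum of those $\gamma'$ for which there are $\ell$, $w_k$, $E$ and $c'$ such that (10) holds on $\mathcal H$ and*

$$\int_0^\infty w_k(\Psi z)\,dt\ge\|y\|^2-c'|x(0)|^2 \tag{15}$$

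*holds for all admissible finite-energy trajectories of each type.*

**PROOF.** Condition (10) passes from $\mathcal H$ to its lifts. Summing (15) over the nodes and using Parseval's identity gives $\gamma_*\le\gamma'$.

Conversely, let $\gamma_*<g<\gamma<\gamma'$. Continue a trajectory on $[0,T]$ with $u=0$. The continuation has $d=-Hy$, and the energy of this disturbance is at most $C|x(T)|^2$. Apply (14) at level $g$ and add a small multiple of (3). This gives $\beta,c>0$, independent of $T$, with

$$\|y\|_T^2+\beta\|x\|_T^2-c|x(0)|^2-c|x(T)|^2\le\gamma^2\|d\|_T^2.$$

Apply Theorem 8 with $\alpha=1$, $\theta=-c$, $T=4c/\beta$ and $\nu=\beta/2$. Letting $\tau\to\infty$ in (11) gives (15). ∎

### 4.3 Static supply rates and identical agents

The supply rates computed in [17] have order zero. Their exact meaning involves switching. A *switching lift* is a piecewise constant $H(t)$ whose values are lifts with a common node list.

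**Theorem 11.** *Let Assumption 1 hold, and let $\mathcal H$ contain each isolated subsystem, that is, one node with $H=0$. A certificate of order zero exists if and only if all switching lifts satisfy (3) with a common $\gamma$.*

**PROOF.** When $\ell=0$, the first part of the proof of Theorem 9 also applies to $H(t)$.

For the converse, let the lift take a different value $H_a$ on each cell. Repeat the proof of Theorem 7 with block diagonal forms $q_k=\sum_aq_{k,a}(\eta_a,\upsilon_a)$. Inequality (8) then contains one nuclear norm for each pair $(k,a)$. Lemma 5 supplies a separate rotation for each $a$, which gives the same contradiction. Taking arrays supported on one entry shows that, for each $a$, the forms $q_{k,a}$ satisfy (5).

Steps 1 and 2 of Theorem 8 now give (13) for all large $M$, with the parameters used in Theorem 9. Take an input that vanishes after some time $\tau_0$. Stability of the isolated subsystem gives $x\in\mathcal L_2$. As $\tau\to\infty$, the left side of (13) tends to $\int_0^\infty\bar q_k(\bar z)\,dt$. Here $\bar q_k=M^{-1}\sum_aq_{k,a}$, and $\bar z$ is the moving average of $z$ over length $\Delta$.

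The forms $\bar q_k$ have norm at most $\kappa$, so they converge to forms $q_k^\infty$ along a subsequence $M\to\infty$. Also $\bar z\to z$ in $\mathcal L_2$. For small $\mu$, the forms

$$w_k=q_k^\infty+2\mu(|u|^2-\rho^2|y|^2)$$

therefore satisfy (5), and they satisfy (4) with $\tau=\infty$ for these inputs. Condition (5) for $H=0$ says that $Q_k\preceq0$. The supply after $\tau_0$ is thus nonpositive, and (4) holds at $\tau_0$. ∎

For identical agents, the lifts are familiar classes of networks.

**Corollary 12.** *Consider one type with $m=p$ that satisfies Assumption 1, coupled by $H=A\otimes I_m$ with $A$ real and of arbitrary size.*

*(a) Let $\Lambda\subset\mathbb C$ be nonempty, bounded and closed under conjugation. All normal $A$ with spectrum in $\Lambda$ satisfy (3) with a common $\gamma$ if and only if (4) holds, at some order, for a supply rate with*

$$Q+\lambda S+\bar\lambda S^\top+|\lambda|^2R\preceq0\qquad\text{for all }\lambda\in\Lambda.$$

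*(b) All $A$ with $\|A\|\le\rho$ satisfy (3) with a common $\gamma$ if and only if (4) holds, at some order, with $(Q,S,R)=(-\rho^2X,0,X)$ and $X\succeq0$.*

**PROOF.** The matrices in (a) are exactly the lifts of the real $1\times1$ and $2\times2$ blocks that represent multiplication by $\lambda\in\Lambda$. For these blocks, (5) is the displayed inequality. Apply Theorem 9.

The family in (b) contains its lifts, and the stated supply rates satisfy (5). Conversely, let $W$ be the matrix of a certificate. Let $\Gamma\succeq0$ have diagonal blocks satisfying $\Gamma_{uu}\preceq\rho^2\Gamma_{yy}$. By Douglas' factorization lemma [3], $\Gamma$ is the Gram matrix of an array with zero residual for some $\|A\|\le\rho$. Hence $\operatorname{tr}(W\Gamma)\le0$.

The constraints on $\Gamma$ are strictly feasible. Semidefinite duality gives $X\succeq0$ with $W\preceq\operatorname{diag}(-\rho^2X,X)$. Enlarging the supply rate preserves (4) and the order. ∎

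## 5 Finite-size guarantees

Theorem 9 leaves open the possibility that a family without a certificate misbehaves only in extremely large lifts. Mild regularity at the origin excludes this.

**Assumption 13.** The sets $\Omega_k$ and $U_k$ are compact neighborhoods of the origin. There are matrices $A_k,C_k$ with

$$|f_k(x)-A_kx|+|h_k(x)-C_kx|=O(|x|^2),$$

and the pair $(A_k,G_k(0))$ is stabilizable.

The remainder bound holds whenever $f_k,h_k\in\mathcal C^2$, as assumed in [17].

**Theorem 14.** *Under Assumptions 1 and 13, exactly one of the following holds.*

1. *The family $\mathcal H$ has a certificate, and $\sup_N\gamma_N<\infty$.*
2. *$\gamma_N\ge c_*N^{1/9}$ for all $N\ge N_*$.*

*The constants $c_*>0$ and $N_*$ depend only on the subsystems and $\rho$.*

Thus a bound $\gamma_N<c_*N^{1/9}$ at a single size $N\ge N_*$ implies a common bound at all sizes.

The proof compresses a bad trajectory of an arbitrarily large lift. Its energy may be spread over a huge number of weak nodes, so these are amplified first. The nodes and the coupling are then sampled separately and joined by a rotation.

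**PROOF.** Suppose that there is no certificate. Write $\lesssim$ for inequality up to a factor depending only on the subsystems and $\rho$. For a large integer $n$, set

$$\delta=n^{-2/9},\qquad T=2/\delta,\qquad M=\lceil T/\sqrt\delta\rceil.$$

Then $\sqrt\delta/2\le\Delta\le\sqrt\delta$ and $M\lesssim\delta^{-3/2}$.

Statement 3 of Theorem 9 fails with $c_0=g^2=1/\delta$. Hence some lift $H$ has an admissible trajectory with

$$|x(0)|^2+\|d\|_T^2<\delta X,\qquad X:=\|x\|_T^2. \tag{16}$$

Put $e_i=|x^i(0)|^2+\|x^i\|_T^2+\|u^i\|_T^2$. Then $\sum_ie_i\lesssim X$ and $\|\dot y\|_T^2\lesssim X$. Since $u-Pu=H(y-Py)+(d-Pd)$,

$$\|z-Pz\|_T^2\lesssim\delta X. \tag{17}$$

*Step 1: amplifying weak nodes.* Omit nodes with $e_i=0$ from the sums below. Put

$$\lambda_i=\max\{1,\sqrt{\delta/e_i}\},\qquad \omega_i=\lambda_i^{-2},\qquad \bar\omega=\sum_i\omega_i.$$

Since $\omega_i\le e_i/\delta$, we have $\bar\omega\lesssim X/\delta$.

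If $e_i\ge\delta$, let $(\hat x^i,\hat z^i)$ be the original trajectory. Otherwise, let it be the amplified admissible trajectory given by Lemma 16 in Appendix B. In both cases $\hat x^i(0)=\lambda_ix^i(0)$. That lemma and (17) give

$$\sum_i\omega_i\big\|(\hat x^i,\hat z^i)-\lambda_i(x^i,z^i)\big\|_T^2\lesssim\|u-Pu\|_T^2+\bar\omega\delta^2\lesssim\delta X. \tag{18}$$

We also have

$$|\lambda_i\Pi z^i|^2\lesssim T. \tag{19}$$

This follows from compactness when $\lambda_i=1$, and from $\lambda_i^2e_i=\delta$ otherwise.

*Step 2: sampling nodes.* Let $\Gamma_k$ be the Gram matrices of the array $\Pi z$. Draw $n$ nodes independently, with probabilities $\omega_i/\bar\omega$. Put $\mu=n/\bar\omega$, so that

$$\mu X\gtrsim n\delta. \tag{20}$$

For any node quantity $a_i$, the expected sum over the sample is $\mu\sum_i\omega_ia_i$.

For each type $k$, form a matrix $Z_k$ with one column per draw. That column is $\lambda_i\Pi z^i$ if the drawn node $i$ has type $k$, and zero otherwise. Then $\mathbb E\,Z_kZ_k^\top=\mu\Gamma_k$.

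*Step 3: sampling the coupling.* Undo the rotation that defines $H$. The array $\Pi z$ splits into arrays $\zeta_j$ on members $H_j\in\mathcal H$. Their Gram matrices sum to $\Gamma_k$, and

$$\sum_j|\zeta_j|^2=|\Pi z|^2\lesssim T\bar\omega,\qquad \sum_j|D_{H_j}\zeta_j|^2=|\Pi d|^2\le\delta X.$$

The first bound follows from (19).

Draw $n$ members independently, with probabilities $|\zeta_j|^2/|\Pi z|^2$. Rescale each drawn array to have squared norm $|\Pi z|^2/\bar\omega\lesssim T$. If $\Pi z=0$, use idle members instead. Add $rn$ idle members so that each type has at least $n$ nodes.

This gives a disjoint union $\tilde H$ of $N=(r+1)n$ members and an array $\tilde\zeta$ with

$$\mathbb E\,\tilde Z_k\tilde Z_k^\top=\mu\Gamma_k,\qquad \mathbb E|D_{\tilde H}\tilde\zeta|^2\le\mu\delta X. \tag{21}$$

*Step 4: joining the samples.* Pad each $Z_k$ with zero columns to the size of $\tilde Z_k$, and call the resulting array $\zeta$. For large $n$, these matrices have at least as many columns as rows.

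Apply Lemma 6 to $Z_k$ and to $\tilde Z_k$, with $s\lesssim M$ and $b\lesssim T$. It gives two matrices with the same Gram matrix $\mu\Gamma_k$. By Lemma 5, these differ by an orthogonal factor. Hence some rotation takes $(\tilde H,\tilde\zeta)$ to an $N$-lift $H'$ and an array $\zeta'$ with

$$\mathbb E|\zeta-\zeta'|^2\lesssim MT\lesssim\delta^{-5/2}=n\delta^2\lesssim\mu\delta X. \tag{22}$$

The last step uses (20).

Place the sampled trajectories $(\hat x^i,\hat z^i)$ at the nodes of $H'$ that correspond to their columns, and put zero trajectories elsewhere. This is an admissible trajectory $(x',z')$ of $H'$. Its disturbance satisfies

$$\|d'\|_T\le|D_{H'}\zeta'|+\sqrt{1+\rho^2}\,\bigg(|\zeta-\zeta'|+\Big(\sum_{\text{draws}}\|\hat z^i-\lambda_iPz^i\|_T^2\Big)^{1/2}\bigg).$$

By (17), (18), (21) and (22), $\mathbb E\|d'\|_T^2\lesssim\mu\delta X$. By (16), $\mathbb E|x'(0)|^2=\mu|x(0)|^2\le\mu\delta X$. Finally, (18) gives, for large $n$,

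$$\mathbb E\|x'\|_T^2\ge\mu\sum_i\omega_i\Big(\tfrac12\|\lambda_ix^i\|_T^2-\|\hat x^i-\lambda_ix^i\|_T^2\Big)\ge\frac{\mu X}4.$$

If $\gamma_N$ is finite, every outcome satisfies (3) with $\gamma=\gamma_N$. Taking expectations yields $1\lesssim\gamma_N^2\delta$. Thus $\gamma_{(r+1)n}\gtrsim n^{1/9}$. Monotonicity of $\gamma_N$ gives statement 2.

If a certificate exists, Theorem 9 gives statement 1, which excludes statement 2. ∎

In Corollary 12(a), an $N$-lift has at most $2N$ nodes. The gap therefore holds there with $N$ equal to the number of agents, after a change of constants.

## 6 Examples

### 6.1 Stable lifts without a certificate

Consider two scalar subsystems $\dot x=-x+u$ with $\Omega_k=U_k=[-1,1]$ and outputs

$$h_1(x)=x^3,\qquad h_2(x)=x\big(1-\tfrac12|x|^\alpha\big),\qquad\alpha>0.$$

Connect each output to the input of the other subsystem. Using subscripts for the two populations, the $N$-lifts are

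$$u_1=Oy_2+d_1,\qquad u_2=O^\top y_1+d_2,$$

with $O$ orthogonal. We claim that

$$2\sqrt2\,N^{\alpha/2}\le\gamma_N\le16\,(32N)^{\alpha/2}. \tag{23}$$

For the lower bound, hold $x_1=u_1=(1,0,\dots,0)^\top$ and $x_2=u_2=N^{-1/2}(1,\dots,1)^\top$. Choose $O$ with $Ox_2=x_1$. Then $|x|^2=2$ and $|d|=\frac12N^{-\alpha/2}$. Let $\tau\to\infty$ in (3).

For the upper bound, put $a=|x_1|$, $b=|x_2|$ and $\sigma=\frac12(32N)^{-\alpha/2}$. Then

$$\tfrac12\tfrac d{dt}|x|^2\le-|x|^2+a|y_2|+b|y_1|+|x||d|,$$

with $|y_1|\le\min\{a,a^3\}$ and $|y_2|\le b$. There are three cases.

- If $a\le1/2$, then $a|y_2|+b|y_1|\le\frac58|x|^2$.
- If $a>1/2$ and $b<1/4$, this sum is at most $2ab\le\frac45|x|^2$.
- If $b\ge1/4$, at least half of $b^2$ lies in coordinates of magnitude at least $(32N)^{-1/2}$. Then $|y_2|\le(1-\sigma/4)b$, and the sum is at most $(1-\sigma/8)|x|^2$.

In every case,

$$\tfrac12\tfrac d{dt}|x|^2\le-\tfrac\sigma8|x|^2+|x||d|\le-\tfrac\sigma{16}|x|^2+\tfrac4\sigma|d|^2.$$

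Integration gives $\gamma_N\le8/\sigma$, which proves (23).

The original loop and each of its lifts are therefore stable, yet there is no certificate of any order. For $\alpha=1$, Assumption 13 holds and $\gamma_N$ has order $N^{1/2}$. So the exponent in Theorem 14 cannot exceed $1/2$. For $\alpha<2/9$, the subsystems are $\mathcal C^1$ and $\gamma_N$ is unbounded but $o(N^{1/9})$. So $\mathcal C^1$ regularity does not suffice for that theorem.

### 6.2 An unbounded benefit from filtering

For $0<a<1$, consider

$$\dot x_1=-x_1+u,\qquad \dot x_2=-x_1-x_2+u,\qquad \dot x_3=-ax_3+\tfrac14x_2^2,\qquad y=x_3.$$

Take $U=[-1,1]$ and the invariant set $\Omega=[-1,1]\times[-2,2]\times[-1/a,1/a]$.

For $u=\sin t$, the state $x_2$ approaches $\frac12\sin t$, and the mean of $y$ approaches $1/(32a)$. The $\mathcal L_2$ gain is thus at least $\sqrt2/(32a)$. By the proof of Corollary 12(b), a static certificate can cover all couplings $\|A\|\le\rho$ only if $\rho\le16\sqrt2\,a$.

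Now let $\Phi(s)=(s+a)/(s+1)$, which is a combination of the entries of $\psi$ with $\ell=1$. Up to decaying initial responses,

$$x_2=\frac{s}{(s+1)(s+a)}\,\Phi u,\qquad \Phi y=\frac1{s+1}\Big(\frac{x_2^2}4\Big).$$

Both transfer functions have gain at most one, and $x_2^2/4\le|x_2|/2$ on $\Omega$. Since $\Phi^{-1}$ is stable, there is a constant $C_a$ with

$$\|\Phi y\|_\tau\le\tfrac12\|\Phi u\|_\tau+C_a|x(0)|,\qquad \|x\|_\tau\le C_a\big(\|\Phi u\|_\tau+|x(0)|\big).$$

Hence $w=|\Phi u|^2-|\Phi y|^2$ is a certificate of order one for all $\|A\|\le1$. The ratio between the coupling norms that can be certified with and without a filter is unbounded as $a\to0$.

## 7 Conclusion

For the control affine subsystems of Assumption 1, VNDT with finitely filtered ports certifies exactly those bounded families of networks whose orthogonal lifts are uniformly stable. Under Assumption 13, the only alternative is that the gain of the lifts grows at least like $N^{1/9}$. The best exponent lies between $1/9$ and $1/2$ and is not determined here.

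These results suggest running storage function searches such as that of [17] on subsystems augmented by a chain of lags. The dissipation inequality remains linear in the storage function and the supply rate. We have not bounded the filter order, treated feedthrough, or shown that a particular CPA program finds the required storage function.

## Appendix A. Averaged Inputs

**Lemma 15.** *Let Assumption 1 hold and fix $T$. Let $(x,u,y)$ be admissible, and let $(x',Pu,y')$ have the same initial state. Put $e=|x(0)|^2+\|u\|_T^2$. There is a constant $C$, independent of $M$ and of the trajectory, such that*

$$\sup_{[0,T]}\big(|x|^2+|x'|^2\big)\le Ce,\qquad \sup_{[0,T]}|x-x'|^2+\|y'-Py\|_T^2\le C\Delta e.$$

**PROOF.** The first bound follows from Grönwall's inequality. The function $v(t)=\int_0^t(u-Pu)\,ds$ vanishes at the cell boundaries, so $|v|\le\sqrt\Delta\,\|u\|_T$. We have

$$x(t)-x'(t)=\int_0^t\big(F_k(x,Pu)-F_k(x',Pu)\big)ds+\int_0^tG_k(x)\dot v\,ds.$$

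Integration by parts bounds the last term by $L(1+T)\sqrt\Delta\,\|u\|_T$. Grönwall's inequality then bounds $x-x'$. Finally,

$$\|y'-Py\|_T\le L\|x'-x\|_T+\Delta\|\dot y\|_T,\qquad |\dot y|\le L^2(|x|+|u|).\qquad∎$$

## Appendix B. Amplified Trajectories

**Lemma 16.** *Under Assumptions 1 and 13, there are $\delta_0,C>0$, independent of $T$ and $M$, with the following property. Let $\delta\le\delta_0$ and $\Delta\ge\sqrt\delta/2$. Let an admissible trajectory satisfy*

$$0<e:=|x(0)|^2+\|x\|_T^2+\|u\|_T^2<\delta,$$

*and put $\lambda=\sqrt{\delta/e}$. Then there is an admissible trajectory with $\hat x(0)=\lambda x(0)$ and*

$$\|(\hat x,\hat z)-\lambda(x,z)\|_T\le C\big(\lambda\|u-Pu\|_T+\delta\big).$$

**PROOF.** Drop the index $k$. Put $B=G(0)$ and choose $K$ such that $A+BK$ is Hurwitz. On $\Omega\times U$, the remainder $\mathcal R(x,u)=F(x,u)-Ax-Bu$ satisfies $|\mathcal R(x,u)|\le C|x|(|x|+|u|)$.

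Start from $\hat x(0)=\lambda x(0)$ and apply the input

$$\hat u=\lambda Pu+K\xi,\qquad \xi=\hat x-\lambda x.$$

Let $s(t)=\sup_{[0,t]}|\xi|+\|\xi\|_t$. By (2), $\sup|\lambda x|\le C\sqrt\delta$. Also $|\lambda Pu|\le\sqrt{\delta/\Delta}\le\sqrt2\,\delta^{1/4}$. For small $\delta_0$, the pair $(\hat x,\hat u)$ therefore lies in the interior of $\Omega\times U$ as long as $s(t)\le\delta^{1/3}$.

During that time,

$$\dot\xi=(A+BK)\xi+\lambda B(Pu-u)+\mathcal R(\hat x,\hat u)-\lambda\mathcal R(x,u),\qquad \xi(0)=0.$$

A Hurwitz linear system maps $\mathcal L_2$ boundedly into both $\mathcal L_2$ and $\mathcal L_\infty$. Hence

$$s(t)\le C\Big(\lambda\|u-Pu\|_T+\big(\sqrt\delta+s(t)\big)^2\Big). \tag{24}$$

Since $\lambda\|u-Pu\|_T\le\sqrt\delta$, the right side is at most $5C\sqrt\delta$. This is less than $\delta^{1/3}$ for small $\delta_0$. By continuity, the trajectory is admissible on all of $[0,T]$, and $s(T)\le5C\sqrt\delta$.

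Substituting this bound into (24) gives $s(T)\le C'(\lambda\|u-Pu\|_T+\delta)$. This bounds $\hat x-\lambda x=\xi$ and $\hat u-\lambda u=\lambda(Pu-u)+K\xi$. The quadratic remainder bound for $h$ gives $\|\hat y-\lambda y\|_T\le C''(s(T)+\delta)$. ∎
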